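# Null ReLU Neural Networks and Algebraic Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingo-Enrich and Mroueh (2022) showed that an infinite-width two-layer ReLU network with non-zero weights can vanish on a ball, and proposed turning such *null* networks into finite networks that nearly vanish. We ask how well this can be done, and where the neurons of the best such networks lie. Consider networks with $n$ neurons and outer weights $\pm\kappa/n$, on a bounded convex open subset of $\mathbb R^d$ with $d\ge2$. We prove that the critical uniform error is $n^{-2}$. Every null network can be discretized at any slower rate, and no non-zero one at a faster rate. The rate $O(n^{-2})$ is attained if and only if the neurons of the null network lie on a real algebraic curve and are weighted by an abelian differential, so that the cancellation is an instance of Abel's addition theorem. These are also the only null networks whose neurons occupy a set of finite length. As a further consequence, networks with weights $\pm\kappa/n$ cannot approximate $1/(1+\|x\|^2)$ at the rate $O(n^{-2})$, although they approximate every polynomial at that rate.

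## 1 Introduction

As its width grows, a two-layer ReLU network is better described by the distribution of its neurons than by a list of them. This leads to the infinite-width model $\int(\langle\omega,x\rangle-b)_+\,d\alpha(\omega,b)$, and to the question of how much of the measure $\alpha$ can be read from the function. In a finite network, neurons on different hyperplanes produce different kinks and cannot cancel. Ongie et al. (2020) proved that uniqueness persists at infinite width, provided that the function is known on all of $\mathbb R^d$.

Bounded sets behave differently. Domingo-Enrich and Mroueh (2022) found an infinite-dimensional space of measures that represent zero on a ball. They suggested that finitely supported approximations of these measures could help explain mode connectivity. Independently, Sonoda et al. (2021) described the null space of the network map in a Hilbert space setting. The 2026 version of their paper discretizes null measures with $n$ neurons and output error $O(n^{-1/2})$. General sparse approximation bounds have the better exponents $1/2+1/d$ (Klusowski and Barron, 2018) and $1/2+3/(2d)$ (Siegel, 2023), but they do not exploit cancellation.

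Some null measures do much better. In the identity

$$x_1^2+x_2^2-\tfrac12(x_1+x_2)^2-\tfrac12(x_1-x_2)^2=0,\tag{1}$$

replace each parabola by its piecewise linear interpolant on a grid of step $1/n$. The result is a network of width $O(n)$, with outer weights of equal magnitude, whose values are $O(n^{-2})$. Its neurons lie on four lines in parameter space. Can neurons cancel better than this, and which other configurations cancel equally well? We answer both questions. The relevant property of the four lines is that they form an algebraic curve of degree four.

**Contributions.** We study networks whose outer weights are signs times a common scale, the form used in the main approximation theorem of Domingo-Enrich and Mroueh (2022).

- We show that a null measure has the same number of neurons through almost every input. This *multiplicity* is finite exactly when the measure comes from an abelian differential on an algebraic curve, and it then equals the degree of the curve (Theorem 1). No regularity of the measure is assumed.
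- We prove that the error of any discretization is asymptotically at least a constant times the multiplicity divided by $n^2$ (Theorem 2). This holds for every real-analytic target.
- We deduce that $n^{-2}$ is the critical rate for all non-zero null measures, and that precisely the algebraic ones attain it (Theorem 3).

**Additional related work.** The converse of Abel's theorem goes back to Lie and Darboux, and was developed by Griffiths (1976) and Henkin and Passare (1999). Pereira and Pirio (2015) explain its role in web geometry. There are versions for real smooth data (Kisunko, 2009) and for residual currents (Fabre, 2010). These results start from given pieces of curves or varieties. Our task is to produce such pieces from a Borel measure, or from a sequence of finite networks, after which we apply the classical theorem.

Recovering atoms from moment matrices is Prony's method, and Hankel matrices of traces appear in Weimann's (2004) proof of the converse theorem. Our reality condition on curves is close to that of Kummer and Shamovich (2020). See Grillo and Montúfar (2026) for identifiability at finite width, and Güntürk and Li (2021) for approximation with quantized weights.

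## 2 Framework

### 2.1 Notation

Throughout, $d\ge2$ and $\mathcal U\subset\mathbb R^d$ is non-empty, bounded, convex and open. A *neuron* is a pair $\xi=(\omega,b)\in\mathbb S^{d-1}\times\mathbb R$, identified with $-\xi$. We write

$$\ell_x(\xi)=\langle\omega,x\rangle-b,\qquad H_\xi=\{x:\ell_x(\xi)=0\},$$

and let $\mathbb P_{\mathcal U}$ be the set of neurons whose hyperplane meets $\mathcal U$. We also view a neuron as the real point $[\omega:b]$ of $\mathbb{CP}^d$. An input $x$ then defines the projective hyperplane $x^*=\{\ell_x=0\}$, whose real points are the neurons through $x$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. *Length* means one-dimensional Hausdorff measure.

Measures are finite signed Borel measures, and weak convergence is tested against $C_0(\mathbb P_{\mathcal U})$. A measure $\alpha$ on $\mathbb P_{\mathcal U}$ represents the function

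$$f_\alpha(x)=\frac12\int|\ell_x(\xi)|\,d\alpha(\xi).$$

This is the ReLU network of the corresponding even measure on $\mathbb S^{d-1}\times\mathbb R$. As usual, affine terms are free, so errors are measured by

$$\|f\|_{\mathcal U}=\inf_{v,c}\ \sup_{x\in\mathcal U}|f(x)-\langle v,x\rangle-c|.$$

We call $\alpha$ *null* if $\|f_\alpha\|_{\mathcal U}=0$.

### 2.2 Existing results on null measures

Let $A$ be the set of functions $Y(\omega)b^{k'}$, where $Y$ is a spherical harmonic of degree $k$, $k'\equiv k\pmod 2$ and $0\le k'<k-2$. Domingo-Enrich and Mroueh (2022) proved that measures in the weak closure of $\operatorname{span}(A)$ represent zero on a centered ball, and conjectured that there are no others.

Like them, we use the range and support theorems for the Radon transform $\mathcal R\varphi(\xi)=\int_{H_\xi}\varphi$ (Helgason, 2011, Ch. I, §2). Let $\psi$ be a smooth even function that vanishes on hyperplanes missing a compact convex set. Suppose that, for every $k\ge0$, the moment $\int\psi(\omega,b)b^k\,db$ is the restriction of a homogeneous polynomial of degree $k$. Then $\psi=\mathcal R\varphi$ for a smooth $\varphi$ supported in that set.

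### 2.3 Abelian differentials and the converse of Abel's theorem

Let $X\subset\mathbb{CP}^d$ be a reduced algebraic curve, possibly singular or reducible, with normalization $\tilde X$. An *abelian differential* is a meromorphic 1-form $\tau$ on $\tilde X$ with the following property: for every $p\in X$ and every function $h$ regular on $X$ near $p$, the residues of $h\tau$ above $p$ sum to zero. On a smooth curve these are the holomorphic 1-forms.

Let $\Gamma_1,\dots,\Gamma_m$ be germs of smooth complex curves that cross a hyperplane of $\mathbb{CP}^d$ transversally at distinct points. Let $\tau_k\not\equiv0$ be a holomorphic 1-form on $\Gamma_k$. For nearby hyperplanes $H$, put $p_k(H)=H\cap\Gamma_k$. The *trace* is the 1-form $\sum_kp_k^*\tau_k$. We use two published results.

- **(A1)** If $m\ge3$ and the trace vanishes, the germs lie on an algebraic curve of degree $m$, and the $\tau_k$ are restrictions of one abelian differential (Griffiths, 1976; Pereira and Pirio, 2015, Theorem 4.1.1).
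- **(A2)** If the trace is rational, the germs lie on an algebraic curve of degree $m$, and the $\tau_k$ are restrictions of one rational 1-form (Henkin and Passare, 1999).

## 3 Null measures of finite length are algebraic

**Slices and multiplicity.** We first make precise what the weights of the neurons through a given input are. Such a neuron is determined by its normal direction in $\mathbb{RP}^{d-1}$.

**Proposition 1.** *Suppose that $f_\alpha$ is real-analytic on $\mathcal U$. There are measures $\alpha_x$ on $\mathbb{RP}^{d-1}$, unique for almost every $x$, such that*

$$\int\!\!\int_{H_\xi\cap\mathcal U}\Phi(x,\omega)\,d\mathcal H^{d-1}(x)\,d\alpha(\xi)=\int_{\mathcal U}\!\int\Phi(x,\omega)\,d\alpha_x(\omega)\,dx\tag{2}$$

*for all bounded Borel $\Phi$. Moreover, there is $m(\alpha)\in\{0,1,\dots,\infty\}$ such that the support of $\alpha_x$ has exactly $m(\alpha)$ points for almost every $x$. It vanishes only for $\alpha=0$.*

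We call $m(\alpha)$ the *multiplicity*. The measure behind (1) has multiplicity four.

**Abelian measures.** A conjugation-invariant curve $X\subset\mathbb{CP}^d$ is *real over $\mathcal U$* if $X\cap x^*$ consists of real points for every $x\in\mathcal U$.

A *sweeping arc* is an analytic map $\xi:[0,1]\to\mathbb S^{d-1}\times\mathbb R$ with two properties. First, $\xi(s)\in\mathbb P_{\mathcal U}$ exactly when $0<s<1$. Second, for each $x\in\mathcal U$, the function $s\mapsto\ell_x(\xi(s))$ has exactly one zero, and its derivative there is negative. Thus the hyperplane passes once over each input.

**Proposition 2.** *If $X$ has degree $m$ and is real over $\mathcal U$, the real points of $\tilde X$ above $\mathbb P_{\mathcal U}$ form the interiors of $m$ sweeping arcs $\xi_1,\dots,\xi_m$.*

A *twisted differential* $\eta$ assigns to each linear form $L$ in $(\omega,b)$ an abelian differential $L\eta$. The assignment must be linear and satisfy $L'\cdot(L\eta)=L\cdot(L'\eta)$. Equivalently, $\eta$ is a section of the dualizing sheaf twisted by $\mathcal O(-1)$.

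Assume that $X$ is real over $\mathcal U$, and that $\eta$ is real and does not vanish identically on any component. On the arcs of Proposition 2 we have

$$L\eta=L(\xi_k(s))\,g_k(s)\,ds,$$

with real meromorphic functions $g_k$ independent of $L$. If the $g_k$ are integrable, we call the sum of the measures $g_k(s)\,ds$ on these arcs an *abelian measure*.

**Theorem 1.** *For a non-zero measure $\alpha$ on $\mathbb P_{\mathcal U}$, the following are equivalent.*

*(a) $\alpha$ is null and is carried by a Borel set of finite length.*

*(b) $\alpha$ is null and is carried by a Borel set $E$ such that $E\cap x^*$ is finite for all $x$ in a subset of $\mathcal U$ of positive volume.*

*(c) $\alpha$ is null and $m(\alpha)<\infty$.*

*(d) $\alpha$ is an abelian measure.*

*In this case the curve has degree $m(\alpha)$, and $m(\alpha)\ge4$.*

The proof is in Appendix A. The moments of $\alpha_x$ are polyharmonic in $x$, and this forces finitely many atoms to move along analytic arcs. The vanishing of the Hessian of $f_\alpha$ then becomes the hypothesis of (A1).

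Applying the theorem to a difference of measures gives a uniqueness result on bounded sets.

**Corollary 1.** *Two measures carried by sets of finite length that represent the same function on $\mathcal U$ are equal or differ by an abelian measure. They are equal if their total variations vanish on every algebraic curve.*

**Example 1 (A smooth quartic).** Let $\mathcal U$ be the unit disc and let $X$ be the curve $4\omega_1\omega_2(\omega_1^2-\omega_2^2)=b^4$. With $\omega=(\cos\theta,\sin\theta)$, its equation is $\sin4\theta=b^4$. For $\|x\|<1$, the function $\sin4\theta-\langle\omega,x\rangle^4$ changes sign eight times on the circle, so $X$ is real over $\mathcal U$. The four arcs are

$$\theta_k(b)=\tfrac14\big(k\pi+(-1)^k\arcsin b^4\big),\qquad k=0,1,2,3.$$

The holomorphic differentials of this quartic are $L\,db/\cos4\theta$. Theorem 1 therefore gives

$$\sum_{k=0}^3(-1)^k\int_{-1}^1\frac{|x_1\cos\theta_k(b)+x_2\sin\theta_k(b)-b|}{\sqrt{1-b^8}}\,db=0\qquad(\|x\|<1).$$

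There is no affine term because the left side is even and vanishes at the origin.

**Example 2 (Canonical curves).** Take a smooth non-hyperelliptic real curve of genus $d+1$ with at least $d$ real components, canonically embedded in $\mathbb{CP}^d$. It has degree $2d$ and a nowhere vanishing twisted differential. A real differential has an even number of zeros on each real component. Hence the hyperplane through $d$ generic points on different components meets the curve in $2d$ distinct real points. After a real projective change of coordinates, the curve is real over $\mathcal U$. This gives null measures on irreducible curves spanning $\mathbb{CP}^d$, in every dimension.

## 4 Sparse approximation of null measures

Let $\Sigma_n(\kappa)$ be the set of measures

$$\frac\kappa n\sum_{i=1}^{n'}a_i\delta_{\xi_i},\qquad n'\le n,\quad a_i\in\{\pm1\},\quad \xi_i\in\mathbb P_{\mathcal U}.$$

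Neurons may be repeated. A *discretization* of $\alpha$ with budget $\kappa$ is a sequence $\alpha_n\in\Sigma_n(\kappa)$ converging weakly to $\alpha$. When $\alpha\ne0$, this excludes networks that are small only because their neurons cancel in nearby pairs.

**Theorem 2.** *There is $c_{\mathcal U}>0$ such that, if $f_\alpha$ is real-analytic on $\mathcal U$, every discretization of $\alpha$ with budget $\kappa$ satisfies*

$$\liminf_{n\to\infty}\ n^2\,\|f_{\alpha_n}-f_\alpha\|_{\mathcal U}\ \ge\ c_{\mathcal U}\,\kappa\,m(\alpha).$$

*This includes the case $m(\alpha)=\infty$, and $n$ may run through any infinite set of integers.*

The proof, in Appendix B, magnifies the network by a factor $n$ around a well-chosen input. An error of order $n^{-2}$ produces a bounded network on all of $\mathbb R^d$, in which each family of parallel neurons can be isolated. Because the weights are integers, every direction that contributes to $\alpha_x$ must use a fixed positive density of neurons.

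Our main result combines this bound with Theorem 1 and two constructions.

**Theorem 3.** *Let $\alpha\ne0$ be null and let $\kappa>\|\alpha\|_{\rm TV}$. Consider discretizations of $\alpha$ with budget $\kappa$.*

*(i) Every discretization satisfies $\liminf_n n^2\|f_{\alpha_n}\|_{\mathcal U}\ge4c_{\mathcal U}\kappa$.*

*(ii) A discretization with $\|f_{\alpha_n}\|_{\mathcal U}=O(n^{-2})$ exists if and only if $\alpha$ is an abelian measure. If $\|f_{\alpha_n}\|_{\mathcal U}\le K\kappa/n^2$ for infinitely many $n$, then $\alpha$ is abelian and its curve has degree at most $K/c_{\mathcal U}$.*

*(iii) For every sequence $\gamma_n\to\infty$, some discretization satisfies $\|f_{\alpha_n}\|_{\mathcal U}\le\gamma_n/n^2$ for all large $n$.*

In particular, the non-zero measures with densities in $\operatorname{span}(A)$ come arbitrarily close to the rate $n^{-2}$, and none attains it. Part (iii) makes no claim about the speed of the convergence $\alpha_n\to\alpha$.

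**Remark 1.** Both the finite length in Theorem 1 and the equal weights in Theorem 3 are needed. Let $\beta_j$ be the null measures of rotated copies of (1), with disjoint sets of directions. Then $\sum_{j\ge1}8^{-j}\beta_j$ is null, lies on countably many lines, and has infinite multiplicity. If arbitrary real weights are allowed, one can spend $\lfloor2^{-j}n\rfloor$ neurons on $\beta_j$. The total error is $O(\sum_j8^{-j}4^jn^{-2})=O(n^{-2})$.

### 4.1 Links with the approximation of non-zero targets

Theorem 2 also places an algebraic restriction on the targets that admit the critical rate.

**Corollary 2.** *Let $f$ be a rational function, analytic on $\mathcal U$. Suppose that for some $\kappa$,*

$$\liminf_{n\to\infty}\ n^2\inf_{\beta\in\Sigma_n(\kappa)}\|f_\beta-f\|_{\mathcal U}<\infty.$$

*Then the reduced denominator of $f$ is a product of complex affine functions. In particular, the hypothesis fails for $f(x)=1/(1+\|x\|^2)$, for every $\kappa$ and every $\mathcal U$. It holds for every polynomial when $\kappa$ is large enough.*

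**Mode connectivity.** Theorem 3 quantifies the mechanism proposed by Domingo-Enrich and Mroueh (2022). Adding $n$ neurons can shift the weights of a network by approximately any prescribed null measure, while changing a Lipschitz loss by only $O(\gamma_n/n^2)$.

At accuracy $n^{-2}$ most of this freedom disappears. Suppose that $\alpha_n,\alpha_n'\in\Sigma_n(\kappa)$ converge weakly and that their functions differ by $O(n^{-2})$. Since $\alpha_n-\alpha_n'\in\Sigma_{2n}(2\kappa)$, the two limits are equal or differ by an abelian measure. If the functions differ by $o(n^{-2})$, the limits are equal.

## 5 Conclusion

We have identified the null measures of finite length and shown that they are exactly those that equal-weight networks can discretize at the optimal rate. Both properties lead to Abel's theorem on a real algebraic curve. We leave three questions open: whether Theorem 2 holds for the $L^2$ error, what the sharp dependence on the multiplicity is, and which submanifolds of dimension strictly between $1$ and $d$ carry null measures.

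## References

- C. Domingo-Enrich and Y. Mroueh. Tighter sparse approximation bounds for ReLU neural networks. *ICLR*, 2022.
- B. Fabre. On the Abel–Radon transform of locally residual currents. arXiv:1002.4211, 2010.
- P. Griffiths. Variations on a theorem of Abel. *Invent. Math.* 35:321–390, 1976.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
- S. Helgason. *Integral Geometry and Radon Transforms*. Springer, 2011.
- G. Henkin and M. Passare. Abelian differentials on singular varieties and variations on a theorem of Lie–Griffiths. *Invent. Math.* 135:297–328, 1999.
- V. Kisunko. The converse of Abel's theorem. AMS meeting abstract 1054-14-22, 2009.
- J. Klusowski and A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64:7649–7656, 2018.
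- M. Kummer and E. Shamovich. Real fibered morphisms and Ulrich sheaves. *J. Algebraic Geom.* 29, 2020.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015. Numbering follows arXiv:1107.0595.
- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- S. Sonoda, I. Ishikawa and M. Ikeda. Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770, 2021; revised July 2026.
- M. Weimann. La trace via le calcul résiduel: une nouvelle version du théorème d'Abel inverse, formes abéliennes. arXiv:math/0405491, 2004.

## A Proofs of Section 3

### A.1 Preliminaries

Let $\mathcal E$ be the algebra of even polynomials restricted to $\mathbb S^{d-1}$. It is dense in $C(\mathbb{RP}^{d-1})$. Every element is the restriction of a homogeneous polynomial of some degree $2j+2$ with $j\ge1$. For $P\in\mathcal E$, define a measure $M_P^\alpha$ on $\mathcal U$ by

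$$\langle M_P^\alpha,\varphi\rangle=\int P(\omega)\,\mathcal R\varphi(\xi)\,d\alpha(\xi).$$

Differentiating a single neuron and integrating against $\alpha$ gives, for $P$ homogeneous of degree $2j+2$,

$$D^2f_\alpha=M^\alpha_{\omega\otimes\omega},\qquad \Delta^jM_P^\alpha=P(\partial)f_\alpha.\tag{3}$$

For a radial test function $\varphi$, write $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $\chi(b)=\mathcal R\varphi(\omega,b)$. Then $\chi$ is even, $\int\chi=\int\varphi$, and

$$\varphi_r*M_P^\alpha(x)=\frac1r\int P(\omega)\,\chi\big(\ell_x(\xi)/r\big)\,d\alpha(\xi).\tag{4}$$

***Proof of Proposition 1.*** By (3) and analytic regularity for $\Delta^j$, each $M_P=M_P^\alpha$ is a real-analytic function.

The left side of (2) defines a finite measure $\hat\alpha$ on $\mathcal U\times\mathbb{RP}^{d-1}$, and $M_P$ is the first marginal of $P\hat\alpha$. Let $Z\subset\mathcal U$ be a Borel set of volume zero. Then $\hat\alpha$ annihilates $\mathbf 1_{Z'}\otimes P$ for all Borel $Z'\subset Z$ and all $P\in\mathcal E$. By density, $\hat\alpha$ vanishes on $Z\times\mathbb{RP}^{d-1}$.

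Disintegration now gives (2), and for almost every $x$ we have $\int P\,d\alpha_x=M_P(x)$ for all $P\in\mathcal E$. The slices determine $\alpha$, because $H_\xi\cap\mathcal U$ has positive area for every $\xi\in\mathbb P_{\mathcal U}$.

For any measure $\mu$ on $\mathbb{RP}^{d-1}$, the kernel of the form $(P,Q)\mapsto\int PQ\,d\mu$ consists of the $P$ vanishing on $\operatorname{supp}\mu$. Its rank is therefore the number of points in the support. Let $\operatorname{rk}(x)$ be the rank of $(P,Q)\mapsto M_{PQ}(x)$. The minors of this form are analytic in $x$, so each open set $\{\operatorname{rk}\ge k\}$ is empty or has full measure. The claim follows with $m(\alpha)=\sup_x\operatorname{rk}(x)$. ∎

***Proof of Proposition 2.*** The real locus of $\tilde X$ is a finite union of circles. Take a component of its part above $\mathbb P_{\mathcal U}$, and parametrize it by $\xi(s)$ with $\|\omega(s)\|=1$.

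Suppose that $x\in\mathcal U$ and $\ell_x(\xi(s_0))=0$. For complex $s$ near $s_0$, set

$$h(s)=-\ell_x(\xi(s))/\langle\omega(s),\omega(s_0)\rangle.$$

Then $\xi(s)\in(x+t\omega(s_0))^*$ exactly when $h(s)=t$. If $h'(s_0)=0$, then $h$ takes small real values at non-real points arbitrarily close to $s_0$. The normalization is injective off a finite set, so these give non-real points of $X$. This contradicts reality over $\mathcal U$. Hence $\partial_s\ell_x(\xi(s_0))\ne0$.

By convexity, the set of incident pairs $(s,x)$ is connected. We may therefore orient $s$ so that this derivative is always negative. Each function $s\mapsto\ell_x(\xi(s))$ then has at most one zero. In particular the component is not a circle, since it would have a periodic parametrization.

Parametrize its closure by $[0,1]$. The endpoints are limits of hyperplanes meeting a bounded set, so $\xi$ is analytic there too. Their hyperplanes miss $\mathcal U$, so $\ell_x(\xi(0))$ and $\ell_x(\xi(1))$ have constant signs on $\mathcal U$. Testing at one incident point shows that the first is positive and the second negative. Thus the arc is sweeping. Counting the points of $X\cap x^*$ for generic $x$ shows that there are $m$ arcs. ∎

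### A.2 Proof of Theorem 1

**Lemma 1.** *Suppose that $f_\alpha$ is real-analytic and $1\le m=m(\alpha)<\infty$. There are a ball $W\subset\mathcal U$ and $m$ disjoint analytic arcs $\xi_k(s)=(\omega_k(s),b_k(s))$ with the following properties. The measure $\alpha$ has a nowhere vanishing analytic density $g_k$ on the $k$-th arc. Each $x^*$ with $x\in W$ crosses this arc transversally at a single parameter $s_k(x)$, and there*

$$\nabla s_k=\|\nabla s_k\|\,\omega_k,\qquad \partial_s\ell_x(\xi_k)=-1/\|\nabla s_k\|.\tag{5}$$

*For almost every $x\in W$,*

$$\alpha_x=\sum_{k=1}^m g_k(s_k(x))\,\|\nabla s_k(x)\|\,\delta_{\omega_k(s_k(x))}.\tag{6}$$

*Proof. Step 1: the atoms are analytic.* Choose $x_0$ such that $\alpha_{x_0}$ has $m$ atoms and has moments $M_P(x_0)$. Choose $P_1,\dots,P_m\in\mathcal E$ forming a Lagrange basis on these atoms, and $Q_0\in\mathcal E$ taking distinct values on them. Define the analytic matrices

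$$B_Q(x)=\big(M_{QP_kP_l}(x)\big)_{k,l}.$$

Near $x_0$, the matrix $B_1$ is invertible and $B_1^{-1}B_{Q_0}$ has simple real eigenvalues. Its spectral projections $\Pi_k(x)$ are analytic.

For almost every nearby $x$ we have $\alpha_x=\sum_k\rho_k\delta_{w_k}$ with $m$ atoms. Put $V=(P_l(w_k))_{k,l}$. Then $B_Q=V^{\top}\operatorname{diag}(\rho_kQ(w_k))V$, and so

$$B_1^{-1}B_Q=V^{-1}\operatorname{diag}(Q(w_k))\,V.$$

After ordering the atoms, $Q(w_k)=\operatorname{tr}(\Pi_kB_1^{-1}B_Q)$. Taking for $Q$ the entries of $\omega\otimes\omega$ shows that $w_k$ agrees almost everywhere, up to sign, with an analytic unit vector field. Solving $M_{P_l}=\sum_k\rho_kP_l(w_k)$ shows that the $\rho_k$ are analytic as well. They do not vanish on a small ball $W$ around $x_0$.

*Step 2: each atom is constant along its own hyperplane.* Let $\pi_\omega$ be the orthogonal projection onto $\omega^\perp$ and let $v\in\mathbb R^d$. If $\Psi(x,\omega)$ is smooth and compactly supported in $x\in W$, then $D_x\Psi\,\pi_\omega v$ integrates to zero over each hyperplane with normal $\omega$.

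Take $\Psi=\varphi(x)(\omega-w_k(x))$ for $\omega$ near $w_k(x_0)$. Cut it off in $\omega$ so that it vanishes near the other atoms, and extend it evenly. Equation (2) gives

$$\int\varphi\,\rho_k\,Dw_k\,\pi_{w_k}v\,dx=0.$$

Hence $Dw_k$ vanishes on $w_k^\perp$.

*Step 3: the arcs.* The derivative of $x\mapsto(w_k(x),\langle w_k(x),x\rangle)$ vanishes on $w_k^\perp$. Applying the linear form $\ell_x$ to its derivative in the direction $w_k$ gives $-1$. This map therefore has constant rank one. After shrinking $W$, it factors as $\xi_k(s_k(x))$, with $\xi_k$ an embedded analytic arc and $s_k$ an analytic submersion.

Choose the sign of $s_k$ to obtain the first identity in (5). The second follows by differentiating $\ell_x(\xi_k(s_k(x)))=0$. Shrinking again, the arcs are disjoint, and $x\in W$ lies on $H_{\xi_k(s)}$ only for $s=s_k(x)$.

For a ball $W'\subset W$ and a Borel set $I$ of parameters, (2) and the coarea formula give

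$$\int_{\xi_k(I)}\mathcal H^{d-1}(H_\xi\cap W')\,d\alpha(\xi)=\int_I\int_{H_{\xi_k(s)}\cap W'}\frac{\rho_k}{\|\nabla s_k\|}\,d\mathcal H^{d-1}\,ds.$$

Thus $\alpha$ has a density $g_k$ on the arc. Varying $W'$ gives $\rho_k/\|\nabla s_k\|=g_k(s_k)$, which proves the remaining claims. ∎

Equations (3), (5) and (6) identify the traces. For $L(\omega,b)=\langle v,\omega\rangle+cb$, we have on $W$

$$\sum_k L(\xi_k(s_k))\,g_k(s_k)\,ds_k=\big\langle D^2f_\alpha(x)(v+cx),\,dx\big\rangle.\tag{7}$$

This extends to nearby complex $x$, and $x\mapsto x^*$ is a chart on the space of hyperplanes of $\mathbb{CP}^d$.

Given a curve $X$ and a twisted differential $\eta$, define for generic $x$ and $p\in X\cap x^*$

$$\rho_p(x)=-\operatorname{Res}_p\frac{\langle\omega,\omega\rangle\,\eta}{\ell_x}.\tag{8}$$

On a real arc oriented as in (5), the differential in (8) is $g_k\,ds/\ell_x(\xi_k(s))$. Hence $\rho_p(x)=g_k(s_k)\|\nabla s_k\|$, which is the coefficient in (6).

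***Proof of Theorem 1.***

*(a) ⇒ (b).* Let $E$ have finite length. Cover it by sets of diameters $\delta_i\le1/j$, with $\sum_i\delta_i$ bounded independently of $j$. The hyperplanes in the $i$-th set meet $\mathcal U$ within a slab of volume $O(\delta_i)$. The cardinality of $E\cap x^*$ is at most the lower limit, as $j\to\infty$, of the number of slabs containing $x$. By Fatou's lemma it is finite almost everywhere.

*(b) ⇒ (c).* By (2), almost every $\alpha_x$ is carried by the normals of $E\cap x^*$. Apply Proposition 1.

*(d) ⇒ (a).* Finitely many sweeping arcs have finite length. By the coarea formula, (6) holds on all of $\mathcal U$. Hence the $(i,j)$ entry of the distributional Hessian of $f_\alpha$ is the function

$$-\sum_{p\in X\cap x^*}\operatorname{Res}_p\ \frac{\omega^{(i)}}{\ell_x}\,(\omega^{(j)}\eta).$$

The factor $\omega^{(i)}/\ell_x$ is regular off $x^*$, and $\omega^{(j)}\eta$ is abelian. The residues above each point off $x^*$ therefore sum to zero. By the residue theorem on $\tilde X$, the displayed sum vanishes. This is Abel's argument, and it shows that $f_\alpha$ is affine on $\mathcal U$.

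*(c) ⇒ (d).* Apply Lemma 1. On $W$ we have $\sum_k\rho_kw_k\otimes w_k=0$. So the subspace $\{(\langle w_k,v\rangle)_k:v\in\mathbb R^d\}$ is isotropic for the non-degenerate form $\sum_k\rho_ku_k^2$ on $\mathbb R^m$. Its dimension $r$ satisfies $2r\le m$. This gives $m\ge2$, hence $r\ge2$ because the directions are distinct, and hence $m\ge4$.

Choose a basis of real linear forms $L$ that do not vanish at the points $\xi_k(s_k(x_0))$. By (7), the forms $L(\xi_k)g_k\,ds$ have trace zero. By (A1), they extend to an abelian differential $L\eta$ on a curve $X$ of degree $m$.

The germs account for all $m$ intersections of $X$ with a generic nearby hyperplane. Every component therefore contains a germ, and $X$ is the Zariski closure of the germs. In particular $X$ does not depend on $L$. Checking on the germs shows that $X$ is conjugation-invariant, and that $\eta$ is a real twisted differential which is non-zero on each component.

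It remains to pass from $W$ to $\mathcal U$. For $x$ outside a proper algebraic set, $x^*$ meets $X$ transversally at $m$ smooth points where $\eta$ and $\langle\omega,\omega\rangle$ are non-zero. Evaluate a homogeneous $P\in\mathcal E$ at such a point as $P(\omega)/\langle\omega,\omega\rangle^{\deg P/2}$. We claim that

$$M_P(x)=\sum_{p\in X\cap x^*}\rho_p(x)P(\omega_p).\tag{9}$$

The right side is symmetric in the intersection points, so it is rational in $x$. The identity holds on $W$ by (6) and (8). After clearing denominators, it extends to $\mathcal U$ by analyticity.

For almost every $x$, the left side of (9) is a combination of evaluations at $m$ real directions. Distinct points of $x^*$ have distinct directions $[\omega]$, and these define distinct characters of $\mathcal E$. Distinct characters are linearly independent. Consequently, for almost every $x\in\mathcal U$, all points of $X\cap x^*$ are real and

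$$\alpha_x=\sum_{p\in X\cap x^*}\rho_p(x)\,\delta_{\omega_p}.\tag{10}$$

Now fix any $x\in\mathcal U$. Multiply (4) by $r$, take $\chi(0)\ne0$, and let $r\to0$. Since $M_P$ is continuous, we get $\int_{x^*}P\,d\alpha=0$ for every $P$, and so $|\alpha|(x^*)=0$. Every component of $X$ carries mass, so none is contained in $x^*$. A non-real point of $X\cap x^*$ would then persist under small changes of $x$, by Rouché's theorem on $\tilde X$. This is impossible, so $X$ is real over $\mathcal U$.

Finally, express (10) along the arcs of Proposition 2. Equation (2) and the coarea formula show that $\alpha$ and $\sum_kg_k\,ds$ agree after multiplication by the positive function $\mathcal H^{d-1}(H_\xi\cap\mathcal U)$. Hence they agree, and the $g_k$ are integrable. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 2

The first lemma shows that the moments of a small network change little between scales.

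**Lemma 2.** *For each $P\in\mathcal E$ there are $C_P$ and a radial test function $\varphi$, supported in the unit ball and of integral one, such that*

$$|\varphi_r*M_P^\beta(x)-\varphi_{r'}*M_P^\beta(x)|\le C_P\,r^{-2}\|f_\beta\|_{\mathcal U}$$

*for every measure $\beta$, every $x\in\mathcal U$ and all $0<r\le r'<\operatorname{dist}(x,\partial\mathcal U)$.*

*Proof.* Take $P$ homogeneous of degree $2j+2$. Choose $\varphi$ so that also $\int\|y\|^{2i}\varphi=0$ for $1\le i<j$. We have $r\partial_r\varphi_r=\tilde\varphi_r$, where $\tilde\varphi=-\operatorname{div}(y\varphi)$.

The Fourier transform of $\tilde\varphi$ is $\langle\zeta,\nabla\hat\varphi(\zeta)\rangle$. It is an entire function of $\langle\zeta,\zeta\rangle$ vanishing to order at least $j$ at zero. By the Paley–Wiener theorem, $\tilde\varphi=\Delta^j\psi$ for a test function $\psi$ supported in the unit ball. By (3),

$$r\partial_r(\varphi_r*M_P^\beta)=r^{2j}\,\psi_r*P(\partial)f_\beta=r^{-2}\,(P(\partial)\psi)_r*f_\beta.$$

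The last kernel annihilates affine functions. Integrate against $dr/r$. ∎

The second lemma describes the magnified network. It is the only place where we use that the weights are integers.

**Lemma 3.** *Let $(a_i,\omega_i,t_i)_{i\ge1}$ be a finite or infinite list with $a_i=\pm1$, $\|\omega_i\|=1$ and $|t_i|\ge i/\Lambda$. Suppose that $|G|\le K$ on $\mathbb R^d$, where $K>0$, and that for a constant matrix $B$,*

$$D^2G=\sum_ia_i\,\omega_i\otimes\omega_i\,\delta(\langle\omega_i,y\rangle-t_i)-B.$$

*Then there is a measure $\mu$ on $\mathbb{RP}^{d-1}$, supported on at most $8K\Lambda$ points, such that*

$$\lim_{T\to\infty}\frac1T\sum_ia_iP(\omega_i)\chi(t_i/T)=\int P\,d\mu$$

*for all $P\in\mathcal E$ and all smooth even $\chi$ supported in $[-1,1]$ with integral one.*

*Proof. Step 1: isolating one direction.* Fix a unit vector $e$. Orient the neurons with normal $\pm e$ so that $\omega_i=e$, and put $\nu_e=\sum_{\omega_i=e}a_i\delta_{t_i}$. We claim that there are a function $h$ and a constant $\rho_e$ with

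$$|h|\le K,\qquad h''=\nu_e-\rho_e.\tag{11}$$

Let $\theta$ be a smooth radial probability density supported in the unit ball of $e^\perp$, with one-dimensional marginal $\theta_1$. Set

$$h_R(t)=\int_{e^\perp}G(te+Rz)\,\theta(z)\,dz,$$

so that $|h_R|\le K$. Take $u\in C_c^\infty(-a,a)$ and compute $\langle h_R'',u'\rangle$. The matrix $B$ contributes zero. The neurons with normal $e$ contribute $\langle\nu_e,u'\rangle$.

For any other neuron, put $c_i=\langle\omega_i,e\rangle$ and $\sigma_i=(1-c_i^2)^{1/2}>0$. Its contribution is

$$a_ic_i^2\int u'(t)\,\frac1{R\sigma_i}\,\theta_1\Big(\frac{t_i-c_it}{R\sigma_i}\Big)\,dt.$$

Integration by parts bounds this by $C_u(R\sigma_i)^{-2}$, which tends to zero as $R\to\infty$. The contribution also vanishes unless $R\sigma_i\ge|t_i|-a$. For $|t_i|\ge2a$, it is therefore at most

$$4C_u/t_i^2\le4C_u\Lambda^2/i^2,$$

uniformly in $R$. Only finitely many neurons have $|t_i|<2a$. By dominated convergence, the total contribution of the other directions tends to zero. Any weak-* limit $h$ of the $h_R$ satisfies $h'''=\nu_e'$, which proves (11).

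*Step 2: a direction with $\rho_e\ne0$ needs many neurons.* By (11), $h'(t)=S(t)-\rho_et+c$ for an integer-valued function $S$ and a constant $c$. If $\rho_e\ne0$, then

$$\int_{-T}^T|h'|\,dt\ \ge\ \int_{-T}^T\operatorname{dist}(\rho_et-c,\mathbb Z)\,dt=\frac T2+O(1).$$

Between consecutive atoms of $\nu_e$, the function $h$ is a quadratic bounded by $K$, so its variation there is at most $4K$. Hence $\nu_e$ has at least $T/(8K)-O(1)$ atoms in $[-T,T]$.

The whole list has at most $\Lambda T$ entries with $|t_i|\le T$. Applying the lower bound to any finite set of directions and letting $T\to\infty$, we see that at most $8K\Lambda$ directions have $\rho_e\ne0$. Define $\mu=\sum_e\rho_e\delta_e$, counting $\pm e$ once.

*Step 3: summing over directions.* For every $e$, (11) gives

$$\Big|\frac1T\int\chi(t/T)\,d\nu_e(t)-\rho_e\Big|\le\frac{K\|\chi''\|_{L^1}}{T^2}.$$

At most $\Lambda T$ directions have a neuron with $|t_i|\le T$. For large $T$ they include the support of $\mu$. Multiply by $P(e)$ and sum over these directions. The total error is $O(1/T)$. ∎

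***Proof of Theorem 2.*** By scaling, take $\kappa=1$. Suppose that $\|f_{\alpha_n}-f_\alpha\|_{\mathcal U}<K/n^2$ along a subsequence, and let $k\le m(\alpha)$ be an integer. We prove that $k\le8K\Lambda$, with $\Lambda$ depending only on $\mathcal U$. This gives the theorem with $c_{\mathcal U}=1/(8\Lambda)$.

*Choice of centers.* By the proof of Proposition 1, there is a compact set $E\subset\{\operatorname{rk}\ge k\}$ with at least half the volume of $\mathcal U$. Let $D=\operatorname{diam}\mathcal U$, and let $\xi_i$ be the neurons of $\alpha_n$.

Restrict the measure $\frac1n\sum_i\mathcal H^{d-1}|_{H_{\xi_i}}$ to a ball of radius $3D$ centered in $\mathcal U$. Its mass is bounded in terms of $\mathcal U$. By the weak-type maximal inequality, there is $x_n\in E$ such that every ball of radius $r$ around $x_n$ has mass at most $C_{\mathcal U}r^d$.

A hyperplane within distance $r\le D$ of $x_n$ has area at least a dimensional constant times $r^{d-1}$ in the ball of radius $2r$. Therefore

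$$\#\{i:|\ell_{x_n}(\xi_i)|\le r\}\le\Lambda nr\qquad\text{for all }r>0.\tag{12}$$

The range $r>D$ is covered by taking $\Lambda\ge1/D$. Pass to a subsequence with $x_n\to x_\infty\in E$.

*Magnification.* Put $t_i=-n\ell_{x_n}(\xi_i)$ and order the neurons by $|t_i|$. By (12), $|t_i|\ge i/\Lambda$. Along a diagonal subsequence, each triple $(a_i,\omega_i,t_i)$ converges, escapes to infinity, or is eventually absent. Keep the convergent triples.

For suitable affine functions $A_n$, the functions

$$G_n(y)=n^2(f_{\alpha_n}-f_\alpha-A_n)(x_n+y/n)$$

are bounded by $K$ on balls whose radii tend to infinity. Take a weak-* limit $G$. By (12), a bounded number of the magnified hyperplanes meet each compact set, so we may pass to the limit in $D^2G_n$. Thus $G$ and the limiting list satisfy the hypotheses of Lemma 3, with $B=D^2f_\alpha(x_\infty)$. Let $\mu$ be the resulting measure.

*Identification of $\mu$.* Fix $P$. Apply Lemma 2 at $x_n$, with $\beta=\alpha_n-\alpha$, with $r=T/n$, and with a fixed $r'<\operatorname{dist}(E,\partial\mathcal U)$. The term at scale $r'$ tends to zero by weak convergence and $x_n\to x_\infty$. By continuity, $\varphi_{T/n}*M_P^\alpha(x_n)\to M_P^\alpha(x_\infty)$. Using (4) for $\alpha_n$, we obtain in the limit

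$$\Big|\frac1T\sum_ia_iP(\omega_i)\chi(t_i/T)-M_P^\alpha(x_\infty)\Big|\le\frac{C_PK}{T^2}.$$

Letting $T\to\infty$ gives $M_P^\alpha(x_\infty)=\int P\,d\mu$ for every $P\in\mathcal E$. Hence

$$k\le\operatorname{rk}(x_\infty)=\#\operatorname{supp}\mu\le8K\Lambda.\qquad∎$$

### B.2 Proof of Theorem 3

**Lemma 4.** *Let $\alpha$ be a sum of measures $g_k(s)\,ds$ on $m$ sweeping arcs, with bounded $g_k$. If $\kappa>\sum_k\|g_k\|_{L^1}$, then $\alpha$ has a discretization with budget $\kappa$ and $\|f_{\alpha_n}-f_\alpha\|_{\mathcal U}=O(n^{-2})$.*

*Proof.* We use pulse-width modulation. Put $\varepsilon=\kappa/n$ and fix $\lambda>0$ with $\sum_k\|g_k\|_{L^1}+3m\lambda<\kappa$. On one arc, let $F(s)=\int_0^sg$, and divide $[0,1]$ into $\lceil\lambda/\varepsilon\rceil$ equal intervals.

On each interval, let $S$ take the two consecutive multiples of $\varepsilon$ that enclose the mean of $F$. Switch between them once, at a point chosen so that $S$ and $F$ have the same mean. With $S(0^-)=0$, the variation of $S$ is at most

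$$\|g\|_{L^1}+3\varepsilon\lceil\lambda/\varepsilon\rceil.$$

For large $n$, the measures $dS$ on all the arcs therefore consist of at most $n$ atoms of size $\pm\varepsilon$. Discard atoms at the endpoints, whose neurons are affine on $\mathcal U$, and call the result $\alpha_n$. Since $\|S-F\|_\infty=O(\varepsilon)$ and the variations are bounded, $\alpha_n\to\alpha$ weakly.

The function $V(s)=\int_0^s(S-F)$ vanishes at all division points, so $\|V\|_\infty=O(\varepsilon^2)$. For $x\in\mathcal U$, let $u(s)=\ell_x(\xi(s))_+$. It vanishes near $s=1$, and $u'$ has variation bounded uniformly in $x$. Two integrations by parts give

$$\int u\,d(S-F)=\int V\,du'=O(\varepsilon^2).$$

Replacing $(\ell_x)_+$ by $|\ell_x|/2$ only adds an affine function of $x$. ∎

**Lemma 5.** *Every non-zero null measure $\alpha$ is a weak limit of abelian measures $\beta_j$ with $\limsup_j\|\beta_j\|_{\rm TV}\le\|\alpha\|_{\rm TV}$.*

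*Proof. Step 1: approximation by $\operatorname{span}(A)$.* Assume that $0\in\mathcal U$. Dilating the hyperplanes of $\alpha$ by $1+\delta$ gives a measure $\beta$ that is null on $\mathcal V=(1+\delta)\mathcal U\supset\overline{\mathcal U}$.

Let $J$ be convolution in $b$ with a smooth even probability density, followed by convolution in $\omega$ with a smooth zonal probability density. Take both supports sufficiently small in terms of $\delta$. The operator $J$ is self-adjoint and preserves $\operatorname{span}(A)$.

Suppose that $\psi\in L^\infty(\mathbb P_{\mathcal U})$ annihilates $A$, and extend it by zero. Then $J\psi$ is smooth, annihilates $A$, and vanishes on hyperplanes missing some compact convex subset of $\mathcal V$.

It follows that $\partial_b^2J\psi$ is orthogonal to $Y(\omega)b^{k'}$ whenever $k'<\deg Y$. These are the moment conditions of Section 2.2. Thus $\partial_b^2J\psi=\mathcal R\varphi$ for some $\varphi\in C_c^\infty(\mathcal V)$. Integration in $b$ shows that $\varphi$ annihilates affine functions and that

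$$J\psi(\xi)=\frac12\int|\ell_x(\xi)|\,\varphi(x)\,dx.$$

Therefore $\langle J\beta,\psi\rangle=\int\varphi f_\beta=0$.

By the Hahn–Banach theorem, the restriction of $J\beta$ to $\mathbb P_{\mathcal U}$ lies in the $L^1$ closure of $\operatorname{span}(A)$. Its norm is at most $\|\alpha\|_{\rm TV}$. It tends weakly to $\alpha$ as the supports of the kernels and $\delta$ shrink to zero.

*Step 2: finitely many directions.* Let $p\in\operatorname{span}(A)$. Since $k'+2<k$ for each element of $A$,

$$\int_{\mathbb S^{d-1}}\omega\otimes\omega\;p(\omega,\langle\omega,x\rangle)\,d\omega=0.$$

The integrand is a polynomial in $\omega$ whose degree is bounded independently of $x$. In the measure $p\,d\omega\,db$ on $\mathbb P_{\mathcal U}$, replace $d\omega$ by a finitely supported positive cubature rule that is exact to at least that degree. The Hessian of the network is still zero on $\mathcal U$. The new measure lies on finitely many lines, so it is zero or abelian by Theorem 1.

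As the degree of the rule grows, these measures converge weakly to $p\,d\omega\,db$. Their norms also converge, because the integral of $|p|$ over the admissible biases is continuous in $\omega$. A diagonal choice finishes the proof, and its terms are eventually non-zero since $\alpha\ne0$. ∎

For a ball, Step 1 also confirms the conjecture recalled in Section 2.2. The bound on the norms prevents loss of mass, so the convergence holds against all bounded continuous functions.

***Proof of Theorem 3.*** Part (i), the necessity in (ii) and the degree bound follow from Theorems 1 and 2.

If $\alpha$ is abelian, its densities are meromorphic and integrable on $[0,1]$, hence bounded. The normalization is injective off a finite set, so $\sum_k\|g_k\|_{L^1}=\|\alpha\|_{\rm TV}$. Lemma 4 gives the sufficiency in (ii).

For (iii), take $\beta_j$ from Lemma 5 with $\|\beta_j\|_{\rm TV}<\kappa$. By (ii), each has a discretization $\beta_{j,n}$ with $\|f_{\beta_{j,n}}\|_{\mathcal U}\le C_j/n^2$. Metrize weak convergence on the measures of norm at most $\kappa$. Choose increasing integers $n_j$ such that, for all $n\ge n_j$, we have $\gamma_n\ge C_j$ and $\beta_{j,n}$ is within $1/j$ of $\beta_j$. Set $\alpha_n=\beta_{j,n}$ for $n_j\le n<n_{j+1}$. ∎

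### B.3 Proof of Corollary 2

Take approximants with error $O(n^{-2})$ along a subsequence, and extract a weak limit $\alpha$. By (3), $D^2f_\alpha=D^2f$ on $\mathcal U$. Theorem 2 gives $m(\alpha)<\infty$. If $m(\alpha)=0$, then $f$ is affine, so assume otherwise and apply Lemma 1.

For generic $v\in\mathbb R^d$, equation (7) says that the forms $\langle v,\omega_k\rangle g_k\,ds$ have the rational trace $d(\partial_vf)$. By (A2), they extend to a rational form $\tau$ on a curve $X$ of degree $m(\alpha)$. For generic $x\in W$, equation (5) and the residue theorem give

$$\partial_v^2f(x)=-\sum_{p\in X\cap x^*}\operatorname{Res}_p\frac{\langle v,\omega\rangle}{\ell_x}\,\tau=\sum_q\operatorname{Res}_q\frac{\langle v,\omega\rangle}{\ell_x}\,\tau,$$

where $q$ runs over the poles of $\tau$ on $\tilde X$. Each term on the right is a polynomial in $x$ divided by a power of $\ell_x(q)$. The poles of $\partial_v^2f$ thus lie in finitely many complex affine hyperplanes.

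For generic $v$, every irreducible factor of the reduced denominator of $f$ gives a pole of $\partial_v^2f$. All these factors are therefore affine. For $d\ge2$, the polynomial $1+\|x\|^2$ is irreducible over $\mathbb C$, which excludes its reciprocal.

Finally, every polynomial is a finite sum of ridge polynomials $q_k(\langle\omega_k,x\rangle)$. Up to an affine term, each is represented by the bounded density $q_k''(b)$ on a sweeping arc of parallel hyperplanes. Lemma 4 applies. ∎
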